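# A Square-Root Limit for Learning Bayesian Networks with α-Modular Local Scores, Assuming Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Pe'er, Tanay and Regev (2006) used α-modularity, a bound on the synergy between regulators, to obtain an $(\alpha+1)$-approximation for choosing a regulator set. They set cycles aside, and proposed applying the same measure to other classes of Bayesian networks. Here we determine what it can give for acyclic networks of fixed indegree with monotone α-modular local scores. The gain in score over the empty network can be approximated within $1+\sqrt\alpha$. Every smaller factor is Unique-Games-hard under randomized reductions, for a sufficiently large constant indegree. The lower bound holds for the BDe score computed from $O(\log n)$ samples of $n$ variables over a sufficiently large constant alphabet. The construction also shows, unconditionally, that ignoring cycles can inflate the gain by a factor arbitrarily close to $1+\sqrt\alpha$. For polytrees we give a randomized $2\sqrt\alpha$-approximation, and show that factors below $(1+\sqrt\alpha)/2$ are NP-hard for scores given as tables.

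**Keywords:** Bayesian networks, structure learning, α-modularity, hardness of approximation, polytrees

## 1. Introduction

Score-based learning of Bayesian networks is a standard way to infer regulatory relations from gene expression data. Finding the best network is NP-hard, even for the BDe score and bounded indegree (Chickering, 1996; Chickering et al., 2004). It is therefore natural to look for properties of the data that permit a good approximation.

Pe'er et al. (2006) proposed one such property, the α-modularity of Lehmann et al. (2001). It says that the presence of additional regulators can multiply the contribution of a regulator by at most α. Their MinReg algorithm selects $k$ regulators within a factor $\alpha+1$ of optimal when the utility of regulator sets is α-modular. That utility lets each gene choose its parents separately, and the resulting cycles are ignored. Their implementation also assumes that the individual local scores are close to α-modular. They conclude by suggesting that the measure could give guarantees for other classes of networks.

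How strong can such guarantees be? For selecting $k$ elements, the greedy factor improves to $1/(1-e^{-1/\alpha})$ (Das and Kempe, 2011). This is still linear in α, and it is optimal in the value oracle model (Harshaw et al., 2019). For networks of indegree $d$ with arbitrary nonnegative scores, Ziegler (2008) obtains a factor $d$. Kundu et al. (2024) trade running time against approximation. For polytrees, Dasgupta (1999) approximates total conditional entropy, and Harviainen et al. (2026) treat arbitrary and additive scores.

The closest lower bound is the factor 2 for Maximum Acyclic Subgraph under the Unique Games Conjecture (Guruswami et al., 2011). It covers additive scores given as tables. It does not transfer directly to scores such as BDe, because mutual information is symmetric: data that reward an edge also reward its reversal.

In this paper, we show that for fixed indegree and monotone α-modular local scores, the threshold under the Unique Games Conjecture is exactly $1+\sqrt\alpha$. The algorithm is simple. The main work is the lower bound, which overcomes the symmetry of information and produces actual data sets, over a large constant alphabet, whose BDe scores are α-modular. To our knowledge, no tight threshold was known for bounded-indegree networks scored on data, even at $\alpha=1$. For polytrees with tabulated scores, we determine the threshold up to a factor of four, assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

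## 2. Network Model

We identify the variables $X_1,\dots,X_n$ with the index set $\mathcal X=\{1,\dots,n\}$. A *network* is a directed acyclic graph on $\mathcal X$ whose parent sets $\mathbf{Pa}_v$ have size at most $d$. Throughout, $d$ is a constant. A *polytree* is a network with no undirected cycle. We write $x_+=\max(x,0)$ and $f(u\mid S)=f(S\cup\{u\})-f(S)$.

**Definition 1** *The* local gain *of $v$ is $s_v(P)=Score(X_v;P)-Score(X_v;\emptyset)$, for $P\subseteq\mathcal X\setminus\{v\}$ with $|P|\le d$. The* gain *of a network is $\sum_v s_v(\mathbf{Pa}_v)$.*

This normalization is also used by Kundu et al. (2024) and Harviainen et al. (2026).

**Definition 2** *The local gains are* α-modular, *for $\alpha\ge1$, if*
$$0\le s_v(u\mid T)\le\alpha\,s_v(u\mid S)$$
*for all distinct $u,v$ and all $S\subseteq T\subseteq\mathcal X\setminus\{u,v\}$ with $|T|\le d-1$.*

This combines monotonicity with Definition 6 of Pe'er et al., applied to each local score on legal parent sets.

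### 2.1 Optimization Problem

We seek a network, or a polytree, of maximum gain. The relaxation used by MinReg drops acyclicity.

**Definition 3** *The* utility *of a regulator set $R$ is*
$$F(R)=\sum_v\ \max_{P\subseteq R\setminus\{v\},\ |P|\le d}s_v(P).$$
*We let $\mathrm{OPT}(R)$ be the largest gain of a network whose parents all lie in $R$.*

Clearly $\mathrm{OPT}(R)\le F(R)$. Unrestricted structure learning is the case $R=\mathcal X$.

## 3. Learning Algorithms

Both algorithms choose parent sets first and then delete edges until the graph is legal.

### 3.1 α-modularity and Deleted Parents

One set of additive weights bounds both what remains after a deletion and what is lost.

**Lemma 4** *Suppose the local gains are α-modular. For every $v$ and legal parent set $P$, there are weights $w_{v,P}(u)\ge0$, $u\in P$, such that all $S\subseteq P$ satisfy*
$$s_v(S)\ge w_{v,P}(S)\qquad\text{and}\qquad s_v(S)\ge s_v(P)-\alpha\,w_{v,P}(P\setminus S).\tag{1}$$

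**Proof:** List $P$ as $u_1,u_2,\dots$ and let $P_i=\{u_1,\dots,u_i\}$. Set $w_{v,P}(u_i)=\min_{A\subseteq P_{i-1}}s_v(u_i\mid A)$. Then
$$s_v(S)=\sum_{u_i\in S}s_v(u_i\mid S\cap P_{i-1})\ge w_{v,P}(S).$$
The set $S\cup P_{i-1}$ contains the minimizing set for $u_i$. Hence
$$s_v(P)-s_v(S)=\sum_{u_i\notin S}s_v(u_i\mid S\cup P_{i-1})\le\alpha\,w_{v,P}(P\setminus S).\qquad∎$$

### 3.2 Performance Guarantees

From now on, let $\theta=\sqrt\alpha/(1+\sqrt\alpha)$, so that $\theta^2=\alpha(1-\theta)^2$.

**Theorem 3.1:** For fixed $d$, α-modular local gains and any set $R$, a deterministic polynomial time algorithm finds a network with parents in $R$ and gain at least $F(R)/(1+\sqrt\alpha)$.

In particular, ignoring cycles never overstates the gain by more than $1+\sqrt\alpha$.

**Proof:** Give each $v$ its best parent set $P\subseteq R\setminus\{v\}$. Order the variables by independent uniform times in $[0,1]$, and let each keep only its earlier parents.

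Put $V=s_v(P)$ and $W=w_{v,P}(P)$. If $v$ has time $t$, each parent survives with probability $t$. By (1), its conditional expected gain is at least $\max\{tW,\ V-\alpha(1-t)W\}$. Its expected gain is therefore at least
$$\int_0^\theta tW\,dt+\int_\theta^1\big(V-\alpha(1-t)W\big)\,dt=(1-\theta)V=\frac{V}{1+\sqrt\alpha}.$$
Each local gain depends on the relative order of at most $d+1$ variables. We can thus fix the ordering one position at a time by conditional expectations. ∎

**Theorem 3.2:** For fixed $d$ and α-modular local gains, a randomized polynomial time algorithm finds a polytree whose expected gain is at least $1/(2\sqrt\alpha)$ times that of the best polytree.

We use the hypergraph subtour constraints of Warme (1998). The rounding is in the spirit of contention resolution (Chekuri et al., 2014).

**Proof:** Maximize $\sum_{v,P}y_{v,P}s_v(P)$ subject to $y\ge0$, $\sum_Py_{v,P}=1$ for each $v$, and
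$$\sum_{v,P}y_{v,P}\big(|K\cap(P\cup\{v\})|-1\big)_+\le|K|-1\qquad(\emptyset\ne K\subseteq\mathcal X).\tag{2}$$

Every polytree satisfies (2). To see this, replace each star on $\mathbf{Pa}_v\cup\{v\}$ by a tree on the same vertices whose part inside $K$ is connected. The components and the number of edges are unchanged. The result is thus a forest, and has at most $|K|-1$ edges inside $K$.

The slack in (2) is submodular in $K$. Minimizing it over the sets containing each given vertex provides a separation oracle, so the program is solvable in polynomial time. Let $V$ be its value and $W=\sum_{v,P} y_{v,P}w_{v,P}(P)$.

For $b\in[0,1]$, let each $v$ independently draw $P$ with probability $by_{v,P}$, and draw nothing otherwise. Give each drawn edge $u\to v$ weight $w_{v,P}(u)$. Keep a maximum weight forest of the resulting undirected multigraph. We claim that the expected discarded weight is at most $b^2W/2$.

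Fix $\lambda\ge0$, and let $G$ consist of the drawn edges heavier than λ. Its expected number of edges is $bW_\lambda$, where $\int_0^\infty W_\lambda\,d\lambda=W$. The number of these edges discarded by Kruskal's algorithm is the nullity of $G$, that is, its number of edges minus its rank. Let $\nu(b)$ be the expected nullity.

Adding a star with vertex set $e$ to a graph increases the nullity by $\sum_K(|K\cap e|-1)_+$, summed over components $K$. This quantity can only grow when the graph gains edges. Now $\nu'(b)$ is the sum, weighted by $y_{v,P}$, of the expected increase when the heavy edges of $(v,P)$ are added to $G$ with the draw of $v$ removed. By (2),
$$\nu'(b)\le\mathbb E\sum_{K\text{ component of }G}(|K|-1)\le bW_\lambda.$$
Integrating over $b$ and λ proves the claim.

For $b=1$, the first inequality in (1) gives expected gain at least $W/2$. For $b=1/\sqrt\alpha$, the second gives at least $V/\sqrt\alpha-W/2$. The better of the two outputs has expected gain at least $V/(2\sqrt\alpha)$. ∎

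## 4. Lower Bounds

We use the BDe score (Heckerman et al., 1995) with a uniform prior network, any fixed equivalent sample size, and a uniform prior on structures.

**Theorem 4.1:** For every $\alpha\ge1$ and $\varepsilon>0$, there are a constant indegree $d$ and a finite alphabet with the following properties. Consider data sets of $O(\log n)$ samples of $n$ variables over this alphabet whose BDe local gains are α-modular.

1. Approximating $\mathrm{OPT}(\mathcal X)$ within $1+\sqrt\alpha-\varepsilon$ on these data sets is Unique-Games-hard under randomized reductions.
2. Unconditionally, there are such data sets, with $n$ arbitrarily large, for which $F(\mathcal X)\ge(1+\sqrt\alpha-\varepsilon)\,\mathrm{OPT}(\mathcal X)$ and $\mathrm{OPT}(\mathcal X)>0$.

Both statements also hold for BIC and for maximum log-likelihood.

Thus Theorem 3.1 is optimal if the Unique Games Conjecture (Khot, 2002) holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A recent preprint presents a proof of the conjecture (OpenAI, 2026); our statements do not rely on it.

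We first construct a hard ordering problem on graphs of large girth. We then encode the graph in a distribution, and finally sample from it. Decreasing α slightly, we may assume that it is rational.

### 4.1 A Hard Ordering Problem

Define
$$\psi(p)=\frac p\alpha+\Big(1-\frac1\alpha\Big)(p-\theta)_+,\qquad 0\le p\le1.$$
This function is convex, with slopes in $[1/\alpha,1]$. Direct calculation gives
$$c:=\psi(1)=\frac1{\sqrt\alpha},\qquad \bar c:=\int_0^1\psi(p)\,dp=\frac{c}{1+\sqrt\alpha}.\tag{3}$$

**Definition 5** *A* $d$-graph *is a directed graph Γ in which each set of in-neighbors $\Gamma_v$ has size $d$ or $0$. Its* girth *is that of the underlying undirected multigraph. Its* value *is the maximum, over orderings of its $n$ vertices, of*
$$\frac1n\sum_v\psi\Big(\frac{|\{u\in\Gamma_v:u\text{ precedes }v\}|}{d}\Big).$$

We use the following theorem of Guruswami et al. (2011). Fix an arity and a payoff in $[0,1]$ for each relative order of a tuple of that arity. An instance is a list of tuples of distinct variables, with repeated tuples allowed. For every $\delta>0$, it is Unique-Games-hard to distinguish two cases:

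- **Yes:** some ordering has average payoff at least the maximum payoff minus δ.
- **No:** every ordering has average payoff at most that of a random ordering plus δ.

**Lemma 6** *For every $\zeta\in(0,1)$ and every sufficiently large constant $d$, a randomized polynomial time reduction from Unique Games produces a $d$-graph of girth greater than $2d+2$. With probability at least $0.9$, at most $\zeta n$ of its vertices have no in-neighbors, and its value is at least $c-\zeta$ in the Yes case and at most $\bar c+\zeta$ in the No case. Arbitrarily large graphs with all the properties of the No case exist.*

The proof adapts the degree reduction of Trevisan (2001). A union bound over all orderings would be too large for constant $d$, so we coarsen them first.

**Proof:** Let $\delta=\zeta/(\alpha+7)$, $r=\lceil1/\delta\rceil$ and $d\ge\delta^{-2}\ln(2r)$. Use tuples with one *head* and $r$ *tails*, with payoff $\psi(j/r)$ when $j$ tails precede the head. In a random ordering, $j$ is uniform on $\{0,\dots,r\}$, so the expected payoff is at most $\bar c+\delta$. It is therefore hard to distinguish optimum at least $c-\delta$ from optimum at most $\bar c+2\delta$.

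Suppose there are $a$ variables and $m$ tuples. By repeating the list, assume $a\le\delta m$. Replace each variable $z$, which heads $h_z$ tuples, by a *cloud* of $N(h_z+1)$ vertices. Here $N$ is a large multiple of $r$, polynomial in $m$. Then $n=N(m+a)\le2Nm$.

If $h_z>0$, every vertex in the cloud of $z$ draws $d$ in-neighbors independently. A draw uniformly selects a tuple headed by $z$, then one of its tails, then a vertex in the cloud of that tail.

For a fixed binary relation $\prec$, put
$$\Phi(\prec)=\sum_v\psi\big(\#\{\text{draws }u\text{ of }v\text{ with }u\prec v\}/d\big).$$
One draw changes Φ by at most $1/d$. By McDiarmid's inequality, a deviation of $\delta n$ from the mean in a given direction has probability at most $e^{-2\delta^2dn}$.

*Yes case.* Since $c-\psi(p)\ge(1-p)/\alpha$, the good ordering puts at most an $\alpha\delta$ fraction of all tails after their heads. Order the clouds accordingly. As ψ is 1-Lipschitz,
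$$\mathbb E\Phi\ge cn-Nm\alpha\delta-Na\ge(c-(\alpha+1)\delta)n.$$
So with high probability the value is at least $c-(\alpha+2)\delta$.

*No case.* Fix an ordering π of the vertices. Let $p_v$ be the probability that a draw of $v$ precedes $v$, with $p_v=0$ if $v$ makes no draws.

Choose one uniform representative from each cloud, independently. Through π, the representatives order the original variables. Suppose $v$ lies in the cloud of $z$ and $h_z>0$. By convexity, $\psi(p_v)$ is at most the expected payoff of a uniform tuple headed by $z$, given that $v$ represents $z$. Summing,
$$\sum_v\psi(p_v)\le Nm(\bar c+2\delta)+Na\le(\bar c+3\delta)n.$$

Cut each cloud into $r$ equal groups, consecutive in the order that π induces on it. Write $u\prec v$ unless the group of $u$ lies entirely after the group of $v$. This relation contains π.

For two distinct clouds, at most $2r$ of the $r^2$ pairs of groups span overlapping intervals of π. Replacing π by $\prec$ therefore raises $\sum_vp_v$ by at most $2\delta n$. Also, each empirical fraction has expected absolute deviation at most $1/\sqrt d\le\delta$. Hence $\mathbb E\Phi(\prec)\le(\bar c+6\delta)n$.

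The relation is determined by the groups and one bit for each ordered pair of groups. If $N\ge(ra)^2$, there are at most $r^n2^{(ra)^2}\le(2r)^n$ such relations. By a union bound, the value is at most $\bar c+7\delta$ except with probability $(2r)^{-n}$.

*Girth.* There are no loops, and a draw hits any given vertex with probability at most $1/N$. The expected number of cycles of length $i\ge2$ is thus at most $(2dn/N)^i\le(4dm)^i$. Take $N\ge100(2d+2)(4dm)^{2d+2}/\delta$. With probability at least $0.99$, there are at most $\delta n$ cycles of length at most $2d+2$.

Choose an edge on each such cycle, and delete all edges into its head. The value cannot increase, and it falls by at most δ. At most $2\delta n$ vertices now lack in-neighbors.

For the last assertion, start from the list of all $(r+1)!$ tuples on $r+1$ variables. Every ordering has exactly the payoff of a random ordering, so the No analysis applies for all large $N$. ∎

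### 4.2 From Graphs to Distributions

We want a variable to learn much from its in-neighbors and little from its out-neighbors. Each variable will hold a one-symbol seed, and will occasionally reveal many linear combinations of the seeds of its in-neighbors. All its out-neighbors use the same seed, so the benefit of reversing edges quickly saturates. The linear combinations form a ramp secret sharing scheme (Blakley and Meadows, 1984), which creates the bend in ψ.

**Lemma 7** *Let τ be sufficiently small, depending on α, with $1/\tau$ an integer. Let $d$ be a multiple of $\tau^{-4}$ and let $q>d$ be prime. Measure information in base $q$. There are a constant $\kappa>0$ and a finite alphabet such that every $d$-graph of girth greater than $2d+2$ yields an efficiently samplable distribution with the following properties.*

*(a) For $v\notin S$ and $|S|\le d$,*
$$0\le\frac{I(X_v;X_S)}{\tau^2d}-\psi\Big(\frac{|S\cap\Gamma_v|}d\Big)\le4\tau.$$

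*(b) For distinct $u,v\notin T$ with $|T|\le d-1$, we have $I(X_v;X_u\mid X_T)\ge\kappa$. For every $S\subsetneq T$,*
$$I(X_v;X_u\mid X_T)\le\alpha\,I(X_v;X_u\mid X_S)-\kappa.$$

**Proof:** Put $\rho=\tau^2$ and $\ell_0=\lfloor(1-\theta)d\rfloor$. Since $\theta\ge1/2$ and $d\ge\rho^{-2}$, we have $\ell_0+1/\rho<d$ for small τ.

*Construction.* Each vertex has an independent uniform *seed* $b_v\in\mathbb F_q$ and an independent *level* $\ell_v$. If $\Gamma_v$ is empty, the level is $0$. Otherwise it equals

- $0$, with probability $1-\rho$;
- $d$, with probability $\rho/\alpha$;
- each of $\ell_0+1,\dots,\ell_0+1/\rho$, with probability $\rho^2(1-1/\alpha)$.

In particular, every value from $1$ to $d-1$ has probability at most $\rho^2$. Listing $\Gamma_v$ as $u_1,\dots,u_d$, define the *check*
$$Y_v=\Big(\sum_{i=1}^d i^{\,t}\,b_{u_i}\Big)_{0\le t<\ell_v}.$$
Call it *active* if $\ell_v>0$. Its coefficient matrix is Vandermonde, so any $j$ columns have rank $\min(\ell_v,j)$. Set $U_v=(b_v,\ell_v,Y_v)$.

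The entropy of $U_S$ is $\sum_{v\in S}H(\ell_v)$ plus its entropy given all levels. The first term is additive in $S$, and cancels from all mutual informations between disjoint sets. We may therefore compute these with the levels fixed, and then average.

*A forest.* For a set $Q$ of at most $d+1$ vertices, form a bipartite graph $B_Q$. It has a node for every seed and a node for each check $Y_x$ with $x\in Q$. The node $Y_x$ is joined to the seeds of $\Gamma_x$.

This graph is a forest even after adding the edges $Y_xb_x$ for $x\in Q$. Indeed, contracting the added edges gives the edges of Γ that enter $Q$. A cycle among them would have length at most $2|Q|\le2d+2$.

Suppose $x\notin S$, $|S|\le d$ and $|\Gamma_x|=d$. Taking $Q=S\cup\{x\}$ shows that $b_x$ and the seeds of $\Gamma_x$ lie in distinct components of $B_S$. Given $U_S$, they are thus independent. By linearity, each is either determined or uniform.

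Let $K\subseteq\Gamma_x$ index the determined seeds, and put $j=d-|K|$. The set $K$ depends only on the levels in $S$. We obtain
$$H\big(Y_x\mid U_S\text{ and }t\text{ undetermined seeds of }\Gamma_x\big)=\min(\ell_x,\,j-t),\tag{4}$$
whether or not $b_x$ is also given.

*Information in a parent set.* If $\Gamma_v$ is empty, then $I(U_v;U_S)\le1$. Otherwise, (4) with $x=v$ shows that for fixed levels
$$I(U_v;U_S)=(|K|-d+\ell_v)_++I(b_v;U_S),$$
and the last term lies in $[0,1]$.

Put $\varphi(i)=\mathbb E(i-d+\ell_v)_+$. This function is nondecreasing and ρ-Lipschitz. The intermediate levels lie between $(1-\theta)d$ and $(1-\theta)d+1/\rho$, so
$$0\le\varphi(i)-\rho d\,\psi(i/d)\le1.$$

The set $K$ contains $S\cap\Gamma_v$. Every other seed indexed by $K$ is adjacent to an active check of $S$. These checks are distinct, because the seeds lie in distinct components. Hence $\mathbb E|K\setminus S|\le\rho d$. Averaging over the levels gives, for every $v$,
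$$0\le I(U_v;U_S)-\rho d\,\psi(|S\cap\Gamma_v|/d)\le2+\rho^2d\le3\rho^2d.\tag{5}$$

*Synergy.* Fix $u,v$ and write $J(T)=I(U_v;U_u\mid U_T)$. Let Δ be the same quantity with the levels fixed, so that $J(T)=\mathbb E\Delta$.

By the forest property, at most one path in $B_{T\cup\{u,v\}}$ joins $\{b_u,Y_u\}$ to $\{b_v,Y_v\}$. Different components carry independent variables. Thus $\Delta=0$ if there is no such path. Otherwise, Δ is the mutual information of the two endpoints given $U_T$.

An inactive check can be deleted, so $\Delta=0$ unless every check on the path is active. Moreover $\Delta\le1$, since revealing one seed on the path makes its endpoints conditionally independent. There are three kinds of path.

1. *The path contains at least two checks.* Then $J(T)\le\rho^2$.

2. *The path is $b_u,Y_x,b_v$.* Here $x\in T$, and we apply (4) with $S=T\setminus\{x\}$. If $u$ or $v$ belongs to $K$, then $\Delta=0$. Otherwise $2\le j\le d$ and
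$$\Delta=2\min(\ell_x,j-1)-\min(\ell_x,j)-\min(\ell_x,j-2)=\mathbf 1[\ell_x=j-1].$$
Since $K$ is independent of $\ell_x$, again $J(T)\le\rho^2$.

3. *The path is a single edge.* This happens exactly when $u$ and $v$ are adjacent in Γ, whatever $T$ is. By symmetry assume $u\in\Gamma_v$, and apply (4) with $x=v$ and $S=T$. It gives $\Delta=\mathbf 1[u\notin K]\,\mathbf 1[\ell_v\ge j]$. When $u\notin K$ we have $1\le j\le d$, so
$$(\rho/\alpha)\,\lambda(T)\le J(T)\le\rho\,\lambda(T),$$
where $\lambda(T)$ is the probability that $U_T$ does not determine $b_u$. This probability is nonincreasing in $T$. Hence $J(T)\le\alpha J(S)$ for all $S\subseteq T$.

In all cases,
$$J(T)\le\alpha J(S)+\rho^2\qquad(S\subseteq T).\tag{6}$$

When $\alpha=1$, the error term in (6) can be dropped. All levels are then $0$ or $d$, so each $U_x$ simply reveals a set of seeds. Thus Δ counts the seeds revealed by both $u$ and $v$ and by no member of $T$, and this count is nonincreasing in $T$.

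*Making the inequalities strict.* Take one hidden uniform vector over $\mathbb F_q$, of length $4d^2\tau^3$, independent of everything above. Independently for each $v$, let $Z_v$ equal this vector with probability $\sigma=1/(2d)$, and a blank symbol otherwise. Apart from a term additive in $S$, the entropy of $Z_S$ is $4d^2\tau^3\big(1-(1-\sigma)^{|S|}\big)$. So for $|T|\le d$,
$$I(Z_v;Z_u\mid Z_T)=\tau^3(1-\sigma)^{|T|}\in[\tau^3/2,\ \tau^3].\tag{7}$$

Set $X_v=(U_v,Z_v)$. The informations of the two independent parts add, and the alphabet does not depend on the graph. By the chain rule, $I(Z_v;Z_S)\le\tau^3d$. Together with (5), this proves (a).

The first assertion of (b) follows from (7). For the second, (6) and (7) give
$$\alpha I(X_v;X_u\mid X_S)-I(X_v;X_u\mid X_T)\ge\begin{cases}(\alpha-1)\tau^3/2-\tau^4,&\alpha>1,\\ \sigma\tau^3/2,&\alpha=1.\end{cases}$$
The right side is a positive constant when τ is small. ∎

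### 4.3 Scoring Function

It remains to pass from mutual information to the score of a finite sample.

**Proof of Theorem 4.1:** Choose ζ and τ small, and then a multiple $d$ of $\tau^{-4}$ large enough for Lemma 6. Apply Lemmas 6 and 7, and draw $M=\lceil C\log n\rceil$ independent samples.

The BDe local score is a sum of a bounded number of log-gamma terms with fixed positive hyperparameters. By Stirling's formula, uniformly over the data,
$$Score(X_v;P)=-M\ln q\cdot\widehat H(X_v\mid X_P)+O(\log M),$$
where $\widehat H$ is empirical entropy in base $q$. BIC and maximum log-likelihood satisfy the same expansion.

The marginals on at most $d+1$ variables have $O(n^{d+1})$ cells in total. Fix $\xi=\min\{\kappa/(2\alpha+2),\ \tau^3d\}$. By Hoeffding's inequality and uniform continuity of entropy, a large constant $C$ ensures, with probability at least $0.99$, that
$$\Big|\frac{s_v(P)}{M\ln q}-I(X_v;X_P)\Big|\le\xi\qquad\text{for all legal }v,P.$$
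Each normalized marginal gain is then within $2\xi$ of a conditional mutual information. By Lemma 7(b), the local gains satisfy Definition 2 exactly.

Let $\Lambda=M\tau^2d\ln q$. By Lemma 7(a), each $s_v(P)/\Lambda$ is within $5\tau$ of $\psi(|P\cap\Gamma_v|/d)$. Every network has a topological ordering. Conversely, every ordering gives a network in which each vertex takes its earlier in-neighbors as parents. Hence $\mathrm{OPT}(\mathcal X)/(n\Lambda)$ is within $5\tau$ of the value of Γ.

This quantity is at least $c-\zeta-5\tau$ in the Yes case and at most $\bar c+\zeta+5\tau$ in the No case. By (3), the ratio of these bounds tends to $1+\sqrt\alpha$ as $\zeta,\tau\to0$. This proves the first statement.

For the second, use the graphs from the last assertion of Lemma 6. Choosing $P=\Gamma_v$ for each $v$ gives $F(\mathcal X)/(n\Lambda)\ge(1-\zeta)c-5\tau$. The optimum is positive and obeys the No bound. ∎

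### 4.4 Polytrees

**Theorem 4.2:** For every $\alpha>1$ and $\varepsilon>0$, there is a constant $d$ such that approximating the best polytree within $(1+\sqrt\alpha)/2-\varepsilon$ is NP-hard for α-modular local gains given as tables.

So the factor in Theorem 3.2 is at most four times the best possible.

**Proof:** We use the theorem of Feige (1998), in the form stated by Feige and Vondrák (2010). For every $\delta>0$, given a family of sets of a common constant size $d$ in a universe of size $kd$, it is NP-hard to distinguish:

- **Yes:** some $k$ of the sets partition the universe.
- **No:** any $i\le k$ sets cover at most a fraction $1-(1-1/k)^i+\delta$ of it.

By duplicating elements and solving small instances directly, assume $d,k\ge1/\delta$. In the No case, $\mu k\le k$ sets then cover at most a fraction $1-e^{-\mu}+2\delta$.

Create a variable with local gain zero for each element. Add $k$ target variables, each with local gain
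$$s(P)=|P|+(\alpha-1)\max_A\big(|P\cap A|-\theta d\big)_+,$$
where $A$ ranges over the family. All marginals of $s$ lie in $[1,\alpha]$, so the gains are α-modular. In the Yes case, disjoint stars have gain $kd(1+(\alpha-1)(1-\theta))=kd\sqrt\alpha$.

In the No case, consider any polytree. The terms $|P|$ sum to at most $kd+k\le kd(1+\delta)$. Suppose $\mu k$ targets have a positive second term, attained by sets $A_v$. The edges from $\mathbf{Pa}_v\cap A_v$ to these targets form a forest, so
$$\sum_v|\mathbf{Pa}_v\cap A_v|\le k+\Big|\bigcup_vA_v\Big|\le kd\,(1-e^{-\mu}+3\delta).$$
Moreover,
$$1-e^{-\mu}-\theta\mu\le1-\theta+\theta\ln\theta\le(1-\theta)^2.$$
The total gain is therefore at most
$$kd\big(1+(\alpha-1)(1-\theta)^2+3\alpha\delta\big)=kd\Big(\frac{2\sqrt\alpha}{1+\sqrt\alpha}+3\alpha\delta\Big).$$
Taking δ small gives the claimed gap. ∎

## 5. Discussion and Conclusions

We have shown that α-modularity of the local scores supports a $(1+\sqrt\alpha)$-approximation for networks of bounded indegree. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it supports nothing better, even when the algorithm sees the data behind the scores. Since α is arbitrary, the same assumptions rule out any single constant factor for the BDe gain that holds for all indegrees and alphabets.

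What does this say about MinReg? Its guarantee concerns the choice of $k$ regulators and assumes that $F$ is α-modular, so our bounds do not replace it. They quantify the step that follows. For α-modular local gains, the supremum of $F(R)/\mathrm{OPT}(R)$ is exactly $1+\sqrt\alpha$, which is about $2.41$ at $\alpha=2$. Our extremal examples allow every variable to be a regulator. They are consistent with the report of Pe'er et al. that cycles cost little when regulators are a small part of the network.

Three questions remain. Our alphabet is constant but large, whereas expression data are often discretized to three or five levels, and the threshold may be lower there. The distributions we construct need not themselves be networks of indegree $d$, so that promise might also help. Finally, for polytrees we have neither the exact constant nor a square-root lower bound for scores computed from data.
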